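# Sharp Rates for Posted Tariffs in Large Peer-to-Peer Systems with Several Private Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a system that supplies $d$ separately excludable public goods to $n$ peers. Valuations are additive, and the peers' vectors of private preference parameters are independent draws from a known distribution on $[0,1]^d$. For $d=1$ and a regular distribution, Courcoubetis and Weber showed that the optimal Bayesian mechanism improves on a fixed fee by a factor of at most $1+O(1/n)$ when the concave utility and convex cost are powers of the quantity provided, and $1+O(n^{-1/2})$ when they lie within constant factors of powers. We prove the same two bounds for a posted tariff, for every fixed $d$, if the distribution has finite support or a positive Lipschitz density on the cube. For $d=1$ we prove them for every distribution. For arbitrary distributions in several dimensions, the two rates become $n^{-1/2}$ and $n^{-1/3}$. None of the four exponents can be improved for posted tariffs. All four upper bounds are also met by a mechanism that is simultaneously truthful in dominant strategies, ex-post individually rational, and exactly budget-balanced.**

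***Index Terms*—Budget balance, excludable public goods, mechanism design, multidimensional types, peer-to-peer (P2P), rates of convergence.**

## I. Introduction

A file sharing system offers many kinds of content, and a peer who cares a great deal for one kind may care little for another. The designer must decide how much of each kind to provide, who may use it, and what each peer must contribute, without knowing anyone's tastes. An optimal mechanism collects reports and may let every decision depend on all of them. A posted tariff fixes the size of the system in advance and lets each peer choose from a price list. How much welfare does the tariff give up?

Courcoubetis and Weber [1, Theorem 1] answered this for one service and one private parameter per peer, drawn from a regular distribution. A fixed fee is then within a factor $1+O(1/n)$ of optimal if utility and cost are exact powers of quantity, and within $1+O(n^{-1/2})$ if they are only comparable to powers. Their scheme covers its cost in expectation. They mention additional private parameters as an extension that they expected to be too hard to analyze.

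We strengthen their theorem in three ways, keeping their conditions on utility and cost.

First, we allow any fixed number $d$ of separately excludable services, valued additively, with one private parameter for each. The original rates hold for every distribution when $d=1$. For every $d$, they hold for distributions with finite support or a positive Lipschitz density on $[0,1]^d$. With no condition on the shape of the distribution, we obtain the rates $n^{-1/2}$ and $n^{-1/3}$.

Second, we meet the same bounds with the incentive, participation and budget constraints all holding ex post. This strengthens [1] even for one service.

Third, we show that all four exponents are best possible for posted tariffs. In particular, the bound $1+O(n^{-1/2})$ of [1] is tight, and a second private parameter can slow convergence.

Section II gives the model. Section III states the results and explains the ideas, and Section IV concludes. Appendices I–III prove the main theorem. Appendices IV and V prove the ex-post result and the lower bounds.

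### A. Related Work

Hellwig [2] and Norman [3] studied optimal provision of a public good to many agents. Norman showed that a fixed fee is asymptotically optimal when exclusion is possible. The rates in [1] are the closest earlier result to ours. The extension in [1, Section III-D] has several goods, but each peer still has one private parameter.

With several private parameters, Hellwig [4] showed that mixed bundling can improve on separate fees in a large economy. Fang and Norman [5] characterized optimal mechanisms for a class of problems with binary valuations. These results explain why we use a price list in place of one fee per service. We know of no earlier rate of convergence for general multidimensional types. Xi and Xie [6] obtain rates for dominant-strategy mechanisms for a nonexcludable good, with the budget balanced in expectation.

Our proofs use several known ideas. Bounding a Lagrangian by the expectation of a convex function of a sample mean is the method of [1]. That most agents have little influence on a collective decision goes back to Mailath and Postlewaite [7]; see also [8]. Writing revenue as a linear functional of the buyer's utility is standard in multidimensional screening [9]–[11]. The dual variables in [10], [11] are allowed to be singular measures, and our rates need a stronger sensitivity estimate, which is Lemma 2(b).

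Moulin [12] gave a strategyproof, budget-balanced rule for one excludable good. Making each agent's offer depend only on the other agents' reports, as we do in Theorem 2, is familiar from digital goods auctions [13]. In [1, footnote 2 and Appendix VI], either the budget constraint or the incentive and participation constraints are made to hold ex post. Theorem 2 does both together.

## II. A Model with Several Excludable Services

There are $n$ peers and $d$ services. Providing quantities $Q=(Q_1,\dots,Q_d)\ge0$ costs

$$c(n,Q)=h(n)\sum_{j=1}^d c_j(Q_j),$$

where $h(n)>0$ is arbitrary. Suppose peer $i$ pays $p_i$ and may use service $j$ with probability, or for a fraction of the time, $\pi_{ij}\in[0,1]$. His net benefit is

$$\sum_{j=1}^d \pi_{ij}\theta_{ij}u_j(Q_j)-p_i. \tag{1}$$

Each $u_j$ is concave and each $c_j$ is convex.

The private types $\theta_i=(\theta_{i1},\dots,\theta_{id})$ are independent draws from a known distribution $F$ on $[0,1]^d$. The coordinates of one type may be correlated. We assume $E\theta_{ij}>0$ for each $j$, since a service that nobody values can be dropped. Reports lie in a Borel set $\mathcal T\subseteq[0,1]^d$ with $F(\mathcal T)=1$, such as the cube or the support of $F$.

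A mechanism chooses $Q$, the $\pi_{ij}$ and the $p_i$ as measurable, possibly randomized, functions of the reports. Its interim allocation and payment for peer $i$ are

$$x_{ij}(\theta)=E[\pi_{ij}u_j(Q_j)\mid\theta_i=\theta],\qquad p_i(\theta)=E[p_i\mid\theta_i=\theta].$$

Call a pair of integrable Borel maps $x:\mathcal T\to\mathbb R_+^d$ and $p:\mathcal T\to\mathbb R$ a *plan* if, for all $\theta,\theta'\in\mathcal T$,

$$U(\theta):=\theta\cdot x(\theta)-p(\theta)\ \ge\ \max\{0,\ \theta\cdot x(\theta')-p(\theta')\}. \tag{2}$$

This expresses individual rationality and incentive compatibility. A mechanism is *feasible* if every $(x_i,p_i)$ is a plan and $\sum_iEp_i\ge E\,c(n,Q)$. The second-best welfare is

$$\Phi_n=\sup\Big\{\sum_iE[\theta_i\cdot x_i(\theta_i)]-E\,c(n,Q)\Big\},$$

where the supremum is over feasible mechanisms. For $d=1$ this is the problem of [1].

## III. Asymptotically Optimal Mechanisms

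### A. A Posted Tariff

A *posted tariff* fixes $Q$, and hence the *capacity* $y=(u_1(Q_1),\dots,u_d(Q_d))$. It offers all peers the same menu of options $(x,p)$, with $0\le x\le y$, including the null option $(0,0)$. An option gives access to service $j$ with probability $x_j/y_j$ in return for the fee $p$. Each peer takes a best option, with ties broken as the designer recommends.

Let $\Phi_n^*$ be the supremum of expected welfare over tariffs that cover their cost in expectation. We use the two assumptions of [1], for each service. In both, $0<\alpha\le1\le\beta$ and $\alpha<\beta$.

*Assumption 1:* $u_j(Q_j)=A_jQ_j^\alpha$ and $c_j(Q_j)=B_jQ_j^\beta$, with $A_j,B_j>0$.

*Assumption 2:* The ratios $u_j(Q_j)/Q_j^\alpha$ and $c_j(Q_j)/Q_j^\beta$ are bounded above and below by positive constants on $(0,\infty)$, and $u_j(0)=c_j(0)=0$.

Call $F$ *tame* if at least one of the following holds:

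1. $d=1$;
2. $F$ has finite support;
3. $F$ has a density that is Lipschitz and strictly positive on $[0,1]^d$.

*Theorem 1:* Under either assumption, $1\le\Phi_n/\Phi_n^*\le1+O(r_n)$, where $r_n$ is as follows.

| | Assumption 1 | Assumption 2 |
|---|---|---|
| $F$ tame | $n^{-1}$ | $n^{-1/2}$ |
| $F$ arbitrary | $n^{-1/2}$ | $n^{-1/3}$ |

Both $\Phi_n$ and $\Phi_n^*$ are $\Theta(n^\gamma h(n)^{1-\gamma})$, where $\gamma=\beta/(\beta-\alpha)$. The constants may depend on $d$, the $u_j$, the $c_j$ and $F$. In the second row, and when $d=1$, they depend on $F$ only through a lower bound on $\min_jE\theta_{1j}$.

The proof is in Appendices I–III. Here is the idea, in units that make the capacity of order one.

A general mechanism can do one thing that a tariff cannot. It can give a peer an interim allocation above the mean capacity, because his own report pushes the capacity up. If the capacity has standard deviation $\sigma$, this excess has root mean square $O(\sigma/\sqrt n)$ for a typical peer.

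For tame $F$, the excess can be removed at a proportional loss. Under Assumption 1, varying the capacity costs about $\sigma^2$. The net gain is therefore at most of order $\max_\sigma(\sigma/\sqrt n-\sigma^2)$, which is of order $1/n$. Under Assumption 2, bounded variation of the capacity may be free, and the gain can be of order $n^{-1/2}$.

For arbitrary $F$, an excess of $\epsilon$ given to types of total probability $\epsilon$ can be worth a constant times $\epsilon$. Its root mean square is only $\epsilon^{3/2}$. Replacing $\sigma/\sqrt n$ by $(\sigma/\sqrt n)^{2/3}$ gives the second row.

For one service, the classical ironing argument [14], [15] makes the tariff very short.

*Corollary 1:* Let $d=1$. For every $F$, the first row of Theorem 1 holds for tariffs with at most two non-null options. If $F$ has a positive density $f$ and $\theta-(1-F(\theta))/f(\theta)$ is nondecreasing, a single fixed fee suffices.

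The last case recovers the theorem of [1].

### B. Meeting Every Constraint Ex Post

A tariff runs a deficit when too few peers choose expensive options. This matters when contributions are made in kind, since there may be nobody to make up the difference.

We can remove the deficit by multiplying each peer's allocation and fee by a factor that depends only on the *other* peers' choices. His preferred option is then unchanged. The factors are chosen so that the payments always buy enough capacity to honor every allocation.

*Theorem 2:* Let $F$ be arbitrary. Under either assumption, for all large $n$ there is a mechanism with the following properties.

1. Whatever the others report, truthful reporting maximizes a peer's net benefit (1) and makes it nonnegative.
2. For every profile of reports, total payments equal $c(n,Q)$.
3. Expected welfare is at least $(1-O(1/n))\Phi_n^*$ under Assumption 1, and at least $(1-O(n^{-1/2}))\Phi_n^*$ under Assumption 2.

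Consequently, all four upper bounds of Theorem 1 hold with the welfare of this mechanism in place of $\Phi_n^*$.

The proof is in Appendix IV.

### C. The Rates Cannot Be Improved

*Theorem 3:* Fix any admissible $\alpha,\beta$, and let $h(n)=n$. For each entry $r_n$ in the table of Theorem 1, there are $F$, $u_j$ and $c_j$ that satisfy the corresponding hypotheses and do not depend on $n$, such that

$$\Phi_n/\Phi_n^*=1+\Theta(r_n).$$

For the first row one can take $d=1$ and $F$ uniform. For the second row one can take $d=2$.

The proof is in Appendix V. In the second example, an atom of peers values service 1 at exactly its price, so the tariff cannot lower that price without losing much revenue. A small continuum of peers values service 1 somewhat less, but values service 2 highly. A little extra of service 2 persuades the keenest of them to buy service 1, and does not tempt the atom. A tariff must build that extra capacity for everyone. A mechanism can supply it by letting the capacity respond to the reports of these few peers.

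## IV. Conclusion

Posted tariffs remain asymptotically optimal when peers value several services privately, and we have found the worst-case rates under both growth assumptions of [1]. The same guarantees are available with dominant strategies, voluntary participation and exact budget balance in every state.

We have assumed additive valuations, separate exclusion from each service, a known distribution, and a cost that does not depend on how many peers join. For $d\ge2$ a good tariff may have many options, and we make no claim about the cost of computing it. Theorem 3 concerns posted tariffs. Whether every mechanism with properties 1 and 2 of Theorem 2 must suffer the two slower rates is left open.

## Appendix I: Normalization and Shadow Prices

Throughout the appendices, $|\cdot|$ is the $\ell_1$ norm, inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $e_j$ is the $j$th unit vector. The letter $K$ denotes a positive constant, independent of $n$, that may change from line to line. We take $n$ sufficiently large.

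### A. Units

Each $u_j$ is concave and unbounded above, so it is strictly increasing and has a convex inverse. Each $c_j$ is increasing. Put $\rho=\beta/\alpha>1$, so that $\gamma=\rho/(\rho-1)$, and put $\omega=(n/h(n))^{\gamma-1}$.

Measure capacities, allocations and payments in units of $\omega$. Capacity $y$ then costs $nC(y)$, where

$$C(y)=\sum_jC_j(y_j),\qquad C_j(z)=\frac{h(n)}{n\omega}\,c_j\big(u_j^{-1}(\omega z)\big).$$

Each $C_j$ is convex, and

$$\underline k\,z^\rho\le C_j(z)\le\bar k\,z^\rho \tag{3}$$

with positive constants independent of $n$. Hence $C$ is Lipschitz on bounded sets, uniformly in $n$. Under Assumption 1, $C_j(z)=k_jz^\rho$ with $k_j$ independent of $n$.

Write $\phi_n=\Phi_n/(n\omega)$ and $\phi_n^*=\Phi_n^*/(n\omega)$. Note that $n\omega=n^\gamma h(n)^{1-\gamma}$.

### B. Plans and Menus

For a plan, let $W=E[\theta\cdot x]$ and $R=Ep$. Then $W-R=EU\ge0$. We use two elementary facts.

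First, prices can be made nonnegative without changing $W$ or lowering $R$. Indeed, (2) gives $U(\theta)\ge-p(\theta')$ for all $\theta,\theta'$. So if $p_0=\inf p<0$, then $(x,p-p_0)$ is also a plan.

Second, a compact menu containing $(0,0)$ generates a plan on the whole cube, by a Borel choice of best options. Conversely, a bounded plan with $p\ge0$ is generated by the closure of its range together with $(0,0)$. We may therefore call any plan with $x\le y$ a tariff of capacity $y$, and

$$\phi_n^*=\sup\{W-C(y):\ x\le y,\ R\ge C(y)\}.$$

### C. Shadow Prices

Let $C^*(z)=\sup_{y\ge0}\{z\cdot y-C(y)\}$.

*Lemma 1:* We have $1/K\le\phi_n^*\le K$. There are $\kappa\in[1/K,1]$ and $a\in[1/K,K]^d$ such that $C^*(a)\le\kappa\phi_n^*$ and every tariff of capacity $y$ satisfies

$$J(x,p):=\kappa W+(1-\kappa)R\le a\cdot y. \tag{4}$$

*Proof:* Since $W\le|y|$, (3) gives $\phi_n^*\le K$.

Let $\mu_j=E\theta_{1j}$. Then $\Pr(\theta_{1j}\ge\mu_j/2)\ge\mu_j/2$. Selling capacity $\epsilon e_j$ for the fee $\epsilon\mu_j/2$ therefore raises at least $\epsilon\mu_j^2/4$. For a small fixed $\epsilon$, this tariff has $W-C\ge R-C\ge1/K$. In particular, $\phi_n^*\ge1/K$.

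The triples $(x,p,y)$ describing tariffs form a convex set, on which $W-C$ and $R-C$ are concave. We have just verified Slater's condition. The Lagrange multiplier theorem [16, Section 8.3] gives $\lambda\ge0$ such that every tariff, cost-covering or not, satisfies

$$W-C+\lambda(R-C)\le\phi_n^*.$$

Applying this to the profitable tariff above shows that $1+\lambda\le K$. With $\kappa=1/(1+\lambda)$, the inequality reads $J\le C(y)+\kappa\phi_n^*$.

Let $V(y)$ be the supremum of $J$ over tariffs of capacity $y$. It is concave and positively homogeneous, with $V(0)=0$. Separating its hypograph from the epigraph of $C+\kappa\phi_n^*$ gives $a$ and $a_0$ with

$$V(y)\le a\cdot y+a_0\le C(y)+\kappa\phi_n^*\qquad(y\ge0).$$

The separating hyperplane is not vertical, since both sets project onto the whole orthant. Taking $y=0$ gives $a_0\ge0$, and so $C^*(a)\le\kappa\phi_n^*$. Homogeneity gives $V(y)\le a\cdot y$. Finally, $a_j\ge V(e_j)\ge\mu_j^2/4$, and $a_j\le K$ follows from $C^*(a)\le K$ and (3). ∎

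## Appendix II: Removing Excess Allocation

The next lemma extends (4) to plans that exceed the capacity.

*Lemma 2:* Let $(x,p)$ be a plan with $p\ge0$, and let $y\ge0$.

(a) For every $F$,

$$J(x,p)\le a\cdot y+E\big[\,|x|\,1\{x\not\le y\}\big].$$

(b) If $F$ is tame, then

$$J(x,p)\le a\cdot y+K\,E|(x-y)^+|.$$

*Proof of (a):* Delete the options with $x\not\le y$, add the null option, and close the menu. Types whose options survive keep them. Every other type now contributes at least zero to $J$, and previously contributed at most $|x|$. Apply (4) to the new tariff. ∎

We prove (b) separately for the three kinds of tame distribution.

### A. Finite Support

Let $f_0$ be the smallest mass of a support point, and put $\epsilon=E|(x-y)^+|/f_0$. Then $x\le y+\epsilon\mathbf 1$ almost surely. Apply (a) with capacity $y+\epsilon\mathbf 1$. ∎

### B. One Service

Put $\tilde p=\sup_{t\in\mathcal T}\{ty-U(t)\}$. Give the option $(y,\tilde p)$ to every type with $x(\theta)>y$, and leave the other types alone. By the definition of $\tilde p$, no other type strictly prefers the new option.

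Suppose $x(\theta)>y$. Let $(x',p')$ be the null option or an old option with $x'\le y$. For $t\le\theta$,

$$ty-U(t)\le t(y-x')+p'\le\theta(y-x')+p'.$$

For $t>\theta$, (2) gives $U(t)\ge U(\theta)+(t-\theta)y$, so

$$ty-U(t)\le\theta y-U(\theta)\le\theta(y-x')+p'.$$

Hence $\theta y-\tilde p\ge\theta x'-p'$, and the new assignment is a tariff of capacity $y$.

Also, $\tilde p\ge\theta y-U(\theta)=p(\theta)-\theta(x(\theta)-y)$. Thus $W$ and $R$ each fall by at most $E(x-y)^+$. Apply (4). ∎

### C. A Positive Lipschitz Density

Let the density $f$ satisfy $0<f_0\le f\le f_1$. Here $\|\cdot\|$ is the Lebesgue $L^1$ norm on the cube, and integrals without a stated domain are over the cube.

*Step 1: Reduction to utility functions.* We may assume that $x$ is bounded. Otherwise, perform the deletion in (a) with capacity $M\mathbf 1$. The resulting plans agree with $(x,p)$ where $x\le M\mathbf 1$, and their allocations and prices are bounded by $d|x|$. The general case then follows by dominated convergence as $M\to\infty$.

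So $U$ extends to a convex, nondecreasing, Lipschitz function on the cube, with $U(0)=0$ and $\nabla U=x$ almost everywhere. Conversely, any such function with $\nabla U\le y$ comes from a tariff of capacity $y$, whose options are $(\nabla U(t),\,t\cdot\nabla U(t)-U(t))$ and their limits.

Put $\ell=1-\kappa$ and let $\Gamma_k$ be the face $\{t_k=1\}$. For Lipschitz $H$, define the linear functional

$$J(H)=\int(t\cdot\nabla H-\ell H)f=\sum_k\int_{\Gamma_k}Hf-\int H\psi, \tag{5}$$

where $\psi=(d+\ell)f+t\cdot\nabla f$. The second equality is the divergence theorem. We have $J(U)=J(x,p)$, and $|\psi|\le\Psi$ almost everywhere for a constant $\Psi>0$ depending only on $f$ and $d$.

Let

$$G(t)=U(t)-y\cdot t,\qquad \Delta=\int|(\nabla G)^+|\le E|(x-y)^+|/f_0.$$

It suffices to find a tariff of capacity $y$ whose utility function $\tilde U$ satisfies $J(U-\tilde U)\le K\Delta$.

*Step 2: Capping the gradient.* Define

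$$\underline G(t)=\min_{0\le s\le t}G(s),\qquad w=G-\underline G.$$

The function $\underline G$ is convex and nonincreasing, with $\underline G(0)=0$. Moreover,

$$y\cdot t+\underline G(t)=\min_{0\le s\le t}\{U(s)+y\cdot(t-s)\}$$

is nondecreasing in $t$. To see this, let $t\le t'$ and replace a minimizer $s'$ for $t'$ by the coordinatewise minimum $s'\wedge t$. Thus $\underline G$ is Lipschitz, with $-y\le\nabla\underline G\le0$.

Convexity gives $G(t)-G(s)\le\nabla G(t)\cdot(t-s)$. Therefore $0\le w\le|(\nabla G)^+|$ almost everywhere, and

$$\|w\|\le\Delta. \tag{6}$$

This does not control $w$ on the faces in (5). We deal with them by flattening $\underline G$ near each face.

*Step 3: Flattening.* Fix $\tau\in(0,1)$ with $2^d\tau\Psi\le f_0$. Define

$$(T_jH)(t)=\frac1\tau\int_{1-\tau}^1H(t_{-j},\,t_j\wedge r)\,dr,\qquad T=T_1\cdots T_d.$$

The $T_j$ commute, and they preserve nonnegativity and Lipschitz continuity. With $\chi(z)=(z-1+\tau)^+/\tau\in[0,1]$, direct integration gives

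$$\|T_jH\|\le2\|H\|,\qquad\int_{\Gamma_j}|T_jH|\le\|H\|/\tau, \tag{7}$$

$$((I-T_j)H)(t)=\int_0^{t_j}\chi(z)\,\partial_jH(t_{-j},z)\,dz. \tag{8}$$

Set $\tilde U=y\cdot t+T\underline G$. For each $r\in[1-\tau,1]^d$, the function $t\mapsto\underline G(t\wedge r)$ is convex, because $\underline G$ is convex and nonincreasing and each $t_j\wedge r_j$ is concave. It vanishes at zero, and its gradient lies between $-y$ and $0$. Averaging over $r$ shows that $\tilde U$ comes from a tariff of capacity $y$.

Now

$$U-\tilde U=(I-T)G+Tw.$$

By (5)–(7), $J(Tw)\le K\Delta$. It remains to bound $J((I-T)G)$.

*Step 4: The interior term.* By (8), $(I-T_k)G$ vanishes outside a strip of width $\tau$, and $\|(I-T_k)G\|\le\tau\int\chi(t_k)|\partial_kG|$. Write

$$I-T=\sum_kT_1\cdots T_{k-1}(I-T_k).$$

Then (7) and the choice of $\tau$ give

$$-\int\psi\,(I-T)G\ \le\ f_0\sum_k\int\chi(t_k)\,|\partial_kG|. \tag{9}$$

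*Step 5: The face terms.* On $\Gamma_k$, telescope in a different order:

$$I-T=(I-T_k)+\sum_{j\ne k}T_kS_{jk}(I-T_j),\qquad S_{jk}=\prod_{i<j,\ i\ne k}T_i.$$

By (8), $\|((I-T_j)G)^+\|\le\Delta$. By positivity of the operators and (7), each term of the sum over $j$ contributes at most $f_12^d\Delta/\tau$ to $\int_{\Gamma_k}f\,(I-T)G$. The term $I-T_k$ is evaluated by (8). Hence

$$\int_{\Gamma_k}f\,(I-T)G\le\int\chi(t_k)\,f(t_{-k},1)\,\partial_kG+K\Delta. \tag{10}$$

Adding (9) and (10),

$$J((I-T)G)\le\sum_k\int\chi(t_k)\big[f(t_{-k},1)\,\partial_kG+f_0|\partial_kG|\big]+K\Delta.$$

The bracket is nonpositive where $\partial_kG\le0$, and is at most $2f_1\partial_kG$ elsewhere. The right side is therefore at most $K\Delta$. Applying (4) to $\tilde U$ completes the proof. ∎

## Appendix III: Proof of Theorem 1 and Corollary 1

Fix a feasible mechanism. Let $Y$ be its random capacity, let $\bar y=EY$, and let $\phi$ be its normalized welfare per peer. Define

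$$\delta_i(\theta)=E[Y\mid\theta_i=\theta]-\bar y.$$

Then $x_i\le\bar y+\delta_i$.

By Jensen's inequality, cost covering and individual rationality,

$$C(\bar y)\le EC(Y)\le\frac1n\sum_iR_i\le\frac1n\sum_iW_i\le|\bar y|,$$

where $W_i$ and $R_i$ belong to peer $i$'s plan. Hence $|\bar y|\le K$. Cost covering also gives

$$\kappa\phi\le\frac1n\sum_iJ(x_i,p_i)-EC(Y). \tag{11}$$

Making the prices nonnegative can only increase the right side, so Lemma 2 applies to each term.

*Lemma 3:* Let $g_i:\mathcal T\to\mathbb R_+^d$ be Borel, with $|g_i|\le n$. Suppose that $v=n^{-2}\sum_iE|g_i|^2\le1$. Then

$$a\cdot\bar y+\frac1n\sum_iE[g_i\cdot\delta_i]-EC(Y)\le\kappa\phi_n^*+\begin{cases}Kv&\text{under Assumption 1,}\\ K\sqrt v&\text{under Assumption 2.}\end{cases}$$

*Proof:* Put $Z=\frac1n\sum_i(g_i(\theta_i)-Eg_i)$. Conditioning on $\theta_i$ in the $i$th summand shows that the left side equals

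$$E[(a+Z)\cdot Y-C(Y)]\le EC^*(a+Z).$$

Let $q=\max\{2,\gamma\}$. Rosenthal's inequality [17] states that independent centered variables $X_i$ satisfy

$$E\Big|\sum_iX_i\Big|^q\le K_q\Big[\Big(\sum_iEX_i^2\Big)^{q/2}+\sum_iE|X_i|^q\Big].$$

In each coordinate of $Z$, the summands are bounded by one and have total variance at most $v$. Therefore $E|Z|^2+E|Z|^q\le Kv$.

Under Assumption 1, $C^*(z)$ is a positive linear combination of the $(z_j^+)^\gamma$. Since $a\in[1/K,K]^d$,

$$C^*(a+z)\le C^*(a)+\nabla C^*(a)\cdot z+K(|z|^2+|z|^q).$$

In coordinate $j$, this follows from Taylor's theorem if $|z_j|\le a_j/2$, and from the growth of $C^*$ otherwise.

Under Assumption 2, $C^*$ is convex and $0\le C^*(z)\le K|z|^\gamma$. It is thus Lipschitz on bounded sets, and

$$C^*(a+z)\le C^*(a)+K(|z|+|z|^q).$$

Take expectations, using $EZ=0$ and $C^*(a)\le\kappa\phi_n^*$. ∎

*Proof of Theorem 1:* Suppose first that $F$ is tame. Lemma 2(b) gives

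$$J(x_i,p_i)\le a\cdot\bar y+KE|\delta_i^+|=a\cdot\bar y+E[g_i\cdot\delta_i],$$

where $g_{ij}=K\,1\{\delta_{ij}>0\}$. Here $v=O(1/n)$. By (11) and Lemma 3, $\phi-\phi_n^*$ is at most $K/n$ under Assumption 1, and at most $K/\sqrt n$ under Assumption 2.

Now let $F$ be arbitrary. Fix a constant $L\ge|\bar y|+d+1$, and take $\epsilon\in[Ln^{-1/2},1]$. Define

$$\mathcal B_i=\{\theta:\max_j\delta_{ij}(\theta)>\epsilon\},\qquad b=\frac1n\sum_iF(\mathcal B_i).$$

On $\mathcal B_i$, let $g_i=(L/\epsilon)e_j$, where $j$ is the first index maximizing $\delta_{ij}$. Elsewhere let $g_i=0$. On $\mathcal B_i$ we have

$$g_i\cdot\delta_i\ \ge\ |\bar y|+d\max_j\delta_{ij}+1\ \ge\ |x_i|+1.$$

Outside $\mathcal B_i$ we have $x_i\le\bar y+\epsilon\mathbf 1$. Lemma 2(a) therefore gives

$$J(x_i,p_i)\le a\cdot\bar y+K\epsilon+E[g_i\cdot\delta_i]-F(\mathcal B_i).$$

Lemma 3 applies with $v=L^2b/(n\epsilon^2)$. Under Assumption 1, it gives

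$$\kappa(\phi-\phi_n^*)\le K\epsilon-b+\frac{Kb}{n\epsilon^2}.$$

Take $\epsilon$ to be a sufficiently large constant times $n^{-1/2}$. The last two terms then have nonpositive sum, and the bound is $O(n^{-1/2})$.

Under Assumption 2, it gives

$$\kappa(\phi-\phi_n^*)\le K\epsilon-b+K\sqrt{\frac b{n\epsilon^2}}\le K\epsilon+\frac{K^2}{4n\epsilon^2}.$$

Taking $\epsilon=n^{-1/3}$ makes this $O(n^{-1/3})$.

In every case, take the supremum over mechanisms and use $\kappa,\phi_n^*\ge1/K$. The order of $\Phi_n$ and $\Phi_n^*$ follows from Lemma 1. Apart from the means $\mu_j$, the distribution entered the constants only in Appendices II-A and II-C. ∎

*Proof of Corollary 1:* Post a tariff as a compact menu with nonnegative prices, and break ties toward larger $x$. This lowers neither $W$ nor $R$. It makes $x$ nondecreasing and right-continuous, with $U(\theta)=\int_0^\theta x$. Hence

$$x(\theta)=y\,\mu([0,\theta]),\qquad p(\theta)=y\int_{[0,\theta]}t\,d\mu(t)$$

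for a probability measure $\mu$ on $[0,1]\cup\{2\}$. The point 2 stands for a price that nobody pays. It follows that $(W,R)$ is $y$ times the $\mu$-average of the points

$$\big(E[\theta\,1\{\theta\ge t\}],\ t\Pr(\theta\ge t)\big).$$

By Carathéodory's theorem, this average lies in a triangle spanned by three such points. Move it in the direction $(1,1)$ to an edge. This gives a measure $\mu$ supported on two points, and hence at most two non-null options, without lowering $W$ or $R$.

In the regular case, both coordinates are concave functions of the probability of sale $1-F(t)$. Their derivatives are $t$ and $t-(1-F(t))/f(t)$. By Jensen's inequality, the single price with the same average probability of sale does at least as well in both. ∎

## Appendix IV: Proof of Theorem 2

### A. Preparing the Menu

Choose a cost-covering tariff with $p\ge0$ and $W-C(y)\ge\phi_n^*-1/n$. Average it with the plan that gives everyone $y$ for free, choosing the weight so that $R=C(y)$. This does not lower $W$, so now $EU\ge\phi_n^*-1/n$. Since $C(y)\le W\le|y|$ and $W\ge1/K$, we have $1/K\le|y|\le K$.

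Post this tariff as a compact menu. Add $(n^{-1}\mathbf 1,n^{-2})$ to every option, including the null option, and then include a new null option. Put

$$y'=y+n^{-1}\mathbf 1,\qquad D=C(y'),\qquad\bar p=|y'|.$$

Every non-null option now has a price in $[n^{-2},\bar p]$.

Types with $|\theta|\ge1/n$ take the modified version of their old choice. All other types pay at most $K/n$ in either menu. No type loses more than $n^{-2}$ in utility. The new revenue $R'$ and utility $U'$ therefore satisfy

$$|R'-D|\le K/n,\qquad EU'\ge\phi_n^*-K/n,\qquad 1/K\le D\le K. \tag{12}$$

We also need a constant $\nu>1$ such that

$$C(sy')\le s^\nu D. \tag{13}$$

Under Assumption 1, this holds for all $s\ge0$ with $\nu=\rho$.

Under Assumption 2, we need it only for $s\in[0,1]$. Fix $\epsilon\in(0,1)$ with $(\bar k/\underline k)\epsilon^\rho<\epsilon$. Convexity and (3) give, for the right derivative $C_j'$,

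$$(1-\epsilon)zC_j'(z)\ge C_j(z)-C_j(\epsilon z)\ge\big(1-(\bar k/\underline k)\epsilon^\rho\big)C_j(z).$$

Thus $zC_j'(z)\ge\nu C_j(z)$ for a constant $\nu>1$. Integrating gives (13).

### B. The Mechanism

For real $P$, let $\zeta(P)=\max\{P,n^{-2}\}/(nD)$ under Assumption 1. Under Assumption 2, let $\zeta(P)$ be the minimum of this number and 1. Define

$$\sigma(P)=\prod_{k=0}^\infty\zeta(P-k\bar p)^{\,\nu^{-k-1}}.$$

The product converges, and $\sigma$ is positive and nondecreasing. It is at most 1 under Assumption 2. By construction,

$$\sigma(P)^\nu=\zeta(P)\,\sigma(P-\bar p). \tag{14}$$

Let $(x_i,p_i)$ be the option that the new menu assigns to peer $i$'s report. Put $P=\sum_ip_i$ and $s_i=\sigma(P-p_i)$. Peer $i$ receives $s_ix_i$ and pays $s_ip_i$. The designer builds capacity $Sy'$, where $S\ge0$ is determined by

$$nC(Sy')=\sum_is_ip_i.$$

The budget is thus exactly balanced. Since $s_i>0$ does not depend on peer $i$'s report, truthful reporting is a dominant strategy. It gives net benefit $s_iU'(\theta_i)\ge0$.

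We must check that the allocations fit within the capacity. If $P=0$, everyone has the null option. Otherwise $P\ge n^{-2}$, and (13) and (14) give

$$nC(\sigma(P)y')\le nD\,\zeta(P)\,\sigma(P-\bar p)\le P\,\sigma(P-\bar p)\le\sum_is_ip_i.$$

Hence $S\ge\sigma(P)\ge s_i$ for every $i$. The access probabilities $s_ix_{ij}/(Sy_j')$ are therefore at most one.

### C. Its Welfare

By exact budget balance and independence, expected welfare per peer is $Es_1\cdot EU'$. Let $r=1/n$ under Assumption 1 and $r=n^{-1/2}$ under Assumption 2. By (12), it suffices to prove $Es_1\ge1-Kr$.

Put $X_k=(P-p_1-k\bar p)/(nD)$ and $\zeta_k=\zeta(P-p_1-k\bar p)$. The prices are independent and bounded, so (12) gives

$$|EX_k-1|\le K(k+1)/n,\qquad E(X_k-1)^2\le K(k+1)^2/n. \tag{15}$$

We always have $\log\zeta_k\ge-K\log n$. When $X_k\ge1/2$, we have the better bounds

$$\log\zeta_k\ge\begin{cases}(X_k-1)-(X_k-1)^2&\text{under Assumption 1,}\\ -2|X_k-1|&\text{under Assumption 2.}\end{cases}$$

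Both expressions on the right are negative when $X_k<1/2$.

Choose a constant $\epsilon_0>0$ such that $EX_k\ge3/4$ whenever $k+1\le\epsilon_0n$. For these $k$, Hoeffding's inequality [18] gives $\Pr(X_k<1/2)\le e^{-n/K}$. Together with (15), this yields

$$E\log\zeta_k\ge-K(k+1)^2r.$$

For $k+1>\epsilon_0n$, the same inequality follows from $\log\zeta_k\ge-K\log n$. Summing with the weights $\nu^{-k-1}$ gives $E\log s_1\ge-Kr$. By Jensen's inequality, $Es_1\ge e^{-Kr}\ge1-Kr$. ∎

## Appendix V: Proof of Theorem 3

The upper bounds follow from Theorem 1. For the lower bounds, we identify an optimal tariff and then improve on it by varying the capacity. Since $h(n)=n$, we have $\omega=1$.

### A. A Common Construction

In each example we will give $\kappa\in(0,1)$, a vector $a>0$, and a *baseline* tariff of capacity $y^\circ>0$ with $y_d^\circ=1$. They will have two properties:

- every tariff of capacity $y$ satisfies $J\le a\cdot y$, where $J=\kappa W+(1-\kappa)R$;
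- the baseline satisfies $J^\circ=a\cdot y^\circ=\rho R^\circ$.

For Assumption 1, take $u_j(Q_j)=Q_j^\alpha$ and $c_j(Q_j)=B_jQ_j^\beta$, with $B_j=a_j(y_j^\circ)^{1-\rho}/\rho$. Then

$$C(y^\circ)=R^\circ,\qquad\nabla C(y^\circ)=a. \tag{16}$$

For Assumption 2, change the last service to

$$u_d(z)=\min\{2z^\alpha,\ 1+\alpha(z-1)\},\qquad c_d(z)=B_d\max\{z^\beta/2,\ 1+\beta(z-1)\}.$$

These functions are concave and convex respectively, and satisfy Assumption 2. They preserve (16) and make $C_d$ affine near 1.

In both cases, every cost-covering tariff satisfies

$$\kappa(W-C(y))\le J-C(y)\le a\cdot y-C(y)\le a\cdot y^\circ-C(y^\circ)=\kappa EU^\circ.$$

The baseline attains this bound, so $\phi_n^*=EU^\circ$.

Now let $\mathcal A$ be a set of types with probability $b$, and let $\delta>0$. Suppose there is a plan with

$$x\le y^\circ+\delta e_d1_{\mathcal A},\qquad U\ge U^\circ,\qquad R\ge R^\circ+g.$$

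We implement this plan as follows. Let $N$ be the number of reports in $\mathcal A$. Let $N'$ be binomial with parameters $n-1$ and $b$, and let $k$ be a mode of $N'$. By Chebyshev's inequality, $\Pr(N'=k)\ge3/(4+16\sqrt{nb})$. Hence

$$\sigma:=\frac{\delta}{\Pr(N'=k)}\le6\delta\big(1+\sqrt{nb}\big). \tag{17}$$

Keep the other capacities at their baseline values, and set

$$Y_d=1+\sigma\big(1\{N>k\}-\Pr(N'>k)\big).$$

Then $|Y_d-1|\le\sigma$ and $E[Y\mid\theta_i=\theta]=y^\circ+\delta e_d1_{\mathcal A}(\theta)$. Give a peer who reports $\theta$ access to service $j$ with probability $x_j(\theta)/E[Y_j\mid\theta_i=\theta]$, and charge him $p(\theta)$. His interim plan is exactly $(x,p)$.

If $\sigma$ is below a small constant, the expected budget surplus per peer is at least

$$\Pi=\begin{cases}g-a_db\delta-K\sigma^2&\text{in the Assumption 1 example,}\\ g-a_db\delta&\text{in the Assumption 2 example.}\end{cases} \tag{18}$$

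If $\Pi\ge0$, the mechanism is feasible. Welfare is expected utility plus budget surplus, so $\phi_n\ge\phi_n^*+\Pi$.

Below, $\ell=1-\kappa$, so that $J=E[\theta\cdot x-\ell U]$. We regard tariffs as posted menus, defined on the whole cube.

### B. One Service

Let $F$ be uniform, $\ell=1/(2\rho-1)$ and $t_0=1/(2\rho)$. Every tariff has $U(\theta)\ge\int_0^\theta x$, and so

$$J\le\int_0^1\big(\theta-\ell(1-\theta)\big)x(\theta)\,d\theta\le ay,\qquad a=\frac12-\frac1{4\rho}.$$

The baseline sells capacity 1 for the fee $t_0$. It attains this bound and has $R^\circ=t_0(1-t_0)=a/\rho$, as required.

Add the option $(1+\delta,\ t_0+\delta/2)$. It is taken by the types in $\mathcal A=[1/2,1]$. Thus $b=1/2$, $g=\delta/4$, and

$$g-ab\delta=\delta/(8\rho).$$

By (17), $\sigma^2=O(n\delta^2)$. For a small fixed $\epsilon>0$, take $\delta=\epsilon/n$ under Assumption 1 and $\delta=\epsilon/\sqrt n$ under Assumption 2. Then (18) gives $\Pi=\Omega(1/n)$ and $\Pi=\Omega(n^{-1/2})$, respectively.

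### C. Two Services

Set

$$v=\frac1{8\rho},\qquad\ell=\frac v4,\qquad m=\frac\ell4,\qquad w=\frac{1-m}3.$$

Let $F$ have atoms of mass $w$ at each of $(0,v)$, $(1,v)$ and $(0,1)$. Spread the remaining mass $m$ uniformly over the segment $\{(t,1):0\le t\le1\}$. Put

$$S=(w+m)(1-v),\qquad a=(w,\ v+\kappa S).$$

*The bound $J\le a\cdot y$.* Fix a tariff of capacity $y$. Write $\xi=x_2(0,v)\le y_2$, $U_1=U(1,v)\ge0$, and $H(t)=U(t,1)$. Incentive compatibility gives

$$H(0)\ge(1-v)\xi,\qquad H(1)\le U_1+(1-v)y_2.$$

The values of $\theta\cdot x-\ell U$ at the three atoms are at most

$$v\xi,\qquad y_1+vy_2-\ell U_1,\qquad y_2-\ell(1-v)\xi,$$

respectively.

On the segment, $H$ is convex and nondecreasing, with $H'(t)=x_1(t,1)$ almost everywhere. Integrating by parts, the average of $\theta\cdot x-\ell U$ there is at most

$$H(1)+y_2-(1+\ell)\int_0^1H\ \le\ U_1+(2-v)y_2-(1+\ell)(1-v)\xi.$$

Add these four bounds with their probabilities. Since $w\ge1/4$, the coefficient of $U_1$ is $m-w\ell\le0$. The coefficient of $\xi$ is

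$$wv-(1-v)\big(w\ell+m(1+\ell)\big)\ge wv-3w\ell>0.$$

The sum is therefore largest at $U_1=0$ and $\xi=y_2$. There it equals $wy_1+(v+\kappa S)y_2=a\cdot y$.

*The baseline.* Sell the two services at unit prices $1$ and $v$, breaking ties toward buying. Almost every peer buys service 2 alone, except that the atom $(1,v)$ buys both. With $y_2^\circ=1$,

$$R^\circ=wy_1^\circ+v,\qquad EU^\circ=S,\qquad J^\circ=R^\circ+\kappa S=a\cdot y^\circ.$$

Choose $y_1^\circ$ so that $\kappa S=(\rho-1)(wy_1^\circ+v)$. The solution is positive because $\kappa S>1/4>(\rho-1)v$. Then $J^\circ=\rho R^\circ$, as required.

*The improvement.* For small $\eta>0$, put $\delta=\eta y_1^\circ/(1-v)$. Add the option $(y_1^\circ,\,1+\delta)$ at the same unit prices.

Types with $\theta_2=v$ gain nothing from this option and keep their old choices. Type $(t,1)$ gains $(1-v)\delta-(1-t)y_1^\circ$, so it switches when $t\ge1-\eta$. The set $\mathcal A$ of types taking the new option therefore has probability $b=m\eta$. Moreover,

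$$g\ge m\eta y_1^\circ,\qquad b\delta=O(\eta^2),\qquad\sigma^2=O(\eta^2+n\eta^3),$$

where the last estimate is (17).

Let $\epsilon>0$ be a small constant. Under Assumption 1, take $\eta=\epsilon n^{-1/2}$. Then $n\eta^3=\epsilon^2\eta$, and (18) gives $\Pi=\Omega(n^{-1/2})$.

Under Assumption 2, take $\eta=\epsilon n^{-1/3}$. Then $\sigma\le K\epsilon^{3/2}+o(1)$, so $Y_2$ stays in the interval on which $C_2$ is affine. Now (18) gives $\Pi=\Omega(n^{-1/3})$. ∎
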